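# THE CLUSTER PROBLEM IN GLOBAL OPTIMIZATION: AN INSTANCE-OPTIMAL METHOD FOR ANALYTIC FUNCTIONS OF ONE VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study branch and bound with the midpoint test for a univariate objective that is analytic in a disc about the search interval, is bounded there by a known constant $M$, and can be evaluated at complex points with floating point errors. We give a derivative-free inclusion function, valid with any prescribed probability, whose cost depends on $M$ only through $\log\log M$. With it, no severe cluster forms at a minimizer of any degeneracy.

The main result is that the algorithm is nearly optimal on every individual objective of modulus at most $1/4$ on the interval and $M/4$ on the disc. The comparison is with all randomized algorithms that see the objective only through such evaluations. The loss is a factor polynomial in the number of bits and in $\log\log M$, and to this accuracy the optimal cost is an explicit integral. In the same model, deterministic algorithms, and algorithms confined to real points, depend exponentially worse on $M$. For polynomials given by straight-line programs, there exist fixed sample points that make the enclosures rigorous.

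*Key words and phrases.* branch and bound, cluster problem, midpoint test, inclusion function, instance optimality, analytic functions.

## 1. Introduction and Basic Concepts

The problem treated here is:

$$\text{enclose the minimum } f^* \text{ and the set } \mathcal X^* \text{ of global minimizers of } f \text{ on } \mathbf X=[-1,1]. \tag{1}$$

Kearfott and Du [14] related the number of intervals that survive the midpoint test to the order of the interval extension. They observed that a degenerate minimizer calls for a higher order, and that acceleration devices may be of little help there. Their analysis was extended to several variables and to constraints in [6], [18] and [13]. The usual remedy is to raise the order; see [4], [7] and [19].

These works analyze particular kinds of bounds. They leave open whether the cluster belongs to the problem or to the method, and how much work a *given* objective requires of *any* method. For Lipschitz objectives the second question is answered in [9] and [1]. We know of no answer for analytic objectives, where every order is available. We give one for a single variable, in the evaluation model described below.

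- A first order inclusion function built from random complex samples produces no severe cluster, whatever the degeneracy (Theorem 2).
- Up to logarithmic factors, branch and bound with this inclusion function costs $N_\beta(f)$, the integral in (3). No correct algorithm costs less on the same $f$, even if it is designed for that $f$ (Theorems 1 and 3, Corollary 1). The lower bound requires $f$ to satisfy the a priori bounds with a factor 4 to spare.
- Randomness, complex points, and a cost growing like $\log\log M$ are all necessary (Theorem 4).
- For straight-line programs the samples can be fixed in advance, though we give no explicit choice (Theorem 5).

Complex bounds are used in validated approximation by Petras [16], and logarithmically many complex samples are used in heuristic root exclusion tests by Imbach and Pan [12]. Our Lemma 1 is in substance Domar's argument [5]; related area estimates appear in [15]. We count intervals by continuous amortization [3]. Lower bounds by hidden perturbations are standard. The new step there is to construct the perturbation from $f$ itself, by means of Cartan's identity [10].

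Intervals are written in bold, $w(\mathbf Y)$ is the width of $\mathbf Y$, and $D(z,t)$ is a closed disc. The letter $C$ denotes absolute constants.

**Objective functions.**

Let $\Omega=D(0,4)$ and $M\ge16$. Let $\mathcal H(M)$ consist of the functions that are holomorphic near $\Omega$, real on the real axis, and satisfy $|f|\le M$ on $\Omega$. The bound $M$ may be extremely pessimistic. It might come from one evaluation in complex interval arithmetic. Let

$$\mathcal A(M)=\{f\in\mathcal H(M): |f|\le1 \text{ on } \mathbf X\}.$$

This normalization fixes the scale of the tolerance $\epsilon$, where $0<\epsilon\le1/5$. We put

$$n=\lceil\log_2M\rceil,\qquad \Lambda=\log_2(1/\epsilon)+\log_2\log_2M .$$

**Evaluations.**

Fix a number of bits $b\ge\log_2(400/\epsilon)$, and let $u=2^{-b}$. A *query* at $z\in\Omega$ returns any number $\hat f(z)$ with

$$|\hat f(z)-f(z)|\le u\,(1+|f(z)|). \tag{2}$$

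For real $z$ we may take $\hat f(z)$ real. A *query of order $k$* returns $f^{(i)}(z)$ for $0\le i\le k$, with errors at most $uT_i(z)$, where

$$T_i(z)=1+\max_{j\le i}|f^{(j)}(z)|.$$

Cost means number of queries. A randomized algorithm is *correct* if, for every $f\in\mathcal A(M)$ and all admissible answers, it returns with probability at least $2/3$ a point $x\in\mathbf X$ with $f(x)\le f^*+\epsilon$.

For $\beta\ge b$ and $x\in\mathbf X$, let $\delta_\beta(x)$ be the largest $t\le1$ such that $|f|\le16^\beta$ on $D(x,t)$. This function is 1-Lipschitz. The quantity that governs the cost is

$$N_\beta(f)=\int_{\mathbf X}\frac{dx}{\delta_\beta(x)} . \tag{3}$$

It depends on the function, and not on $M$ or on a formula for $f$.

**Inclusion functions.**

Fix a failure probability $\eta\in(0,1)$, and draw $\zeta_1,\zeta_2,\dots$ independently and uniformly from the unit disc. Put

$$\kappa=\lceil\log_2\log_4(40M/\epsilon)\rceil,\qquad m_j=\lceil24\kappa\ln(4^{j+1}/\eta)\rceil .$$

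Let $\mathbf Y=[c-r,c+r]$, with $r=2^{-j}$, be a dyadic subinterval of $\mathbf X$. Its *nodes* are the points $c+2r\zeta_i$ with $i\le m_j$. Define

$$S=\max_{i\le m_j}|\hat f(c+2r\zeta_i)-\hat f(c)|,\qquad e(c)=2u\,(1+|\hat f(c)|),$$

$$\Delta=3S+7e(c)+\epsilon/5,\qquad \mathbf F(\mathbf Y)=[\hat f(c)-\Delta,\ \hat f(c)+\Delta]. \tag{4}$$

For the analysis we also write

$$\omega(\mathbf Y)=\max_{z\in D(c,2r)}|f(z)-f(c)| .$$

**The basic algorithm.**

We use best-first bisection with the midpoint test and no acceleration device.

**Algorithm 1.**

0. *Input $M,\epsilon,b,\eta$.*
1. *Compute $\mathbf F(\mathbf X)$. Set $L:=\{\mathbf X\}$ and $\tilde f:=\hat f(0)+e(0)$.*
2. *Remove from $L$ each $\mathbf Y$ with $\operatorname{lb}\mathbf F(\mathbf Y)>\tilde f$* (midpoint test).
3. *If $w(\mathbf F(\mathbf Y))\le\epsilon$ for all $\mathbf Y\in L$, stop. Return $L$, $\tilde f$, and the midpoint $x^+$ that gave $\tilde f$.*
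4. *Among the $\mathbf Y\in L$ with $w(\mathbf F(\mathbf Y))>\epsilon$, take one with least $\operatorname{lb}\mathbf F(\mathbf Y)$, and replace it by its two halves.*
5. *For each half, with midpoint $c$, compute $\mathbf F$ and set $\tilde f:=\min(\tilde f,\hat f(c)+e(c))$. Go to 2.*

## 2. The cluster around a degenerate minimizer

Let $f(x)=x^p$ with $p$ even. Suppose the lower bound from an extension of order $\alpha$ falls short by $Kw^\alpha$ on intervals of width $w$. Then no interval inside $|x|<(Kw^\alpha)^{1/p}$ can be rejected. The number of survivors is of order at least $w^{\alpha/p-1}$, which is unbounded when $\alpha<p$. Thus no fixed order suffices for all $p$.

The enclosure (4) is only of first order, since it may overestimate a range by a constant factor. Its overestimation, however, is proportional to the local variation of $f$. Here

$$\omega(\mathbf Y)=(|c|+2r)^p-|c|^p,$$

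which is less than $f(c)/50$ once $|c|\ge200pr$. We shall see that such an interval is not bisected. Only $O(p)$ intervals of each width remain.

## 3. Analysis of the algorithm

**Validity of the enclosures.**

An analytic function can be large on a very thin set, but only at the price of doubly exponential growth.

**Lemma 1.** *Let $h$ be holomorphic near $D(z_0,\rho)$, with $a=|h(z_0)|>0$. Suppose $4|h|/a\le4^{2^\kappa}$ on this disc, for an integer $\kappa\ge1$. Then $|h|>a/2$ on a subset of the disc of area at least $\pi\rho^2/(6\kappa)$.*

*Proof.* The function $v=\log_4(4|h|/a)$ is subharmonic, with $v(z_0)=1$ and $v\le2^\kappa$. Put $r_0=0$. For $1\le i\le\kappa$, let $r_i\le\rho$ be the largest radius such that $v\le2^i$ on $D(z_0,r_i)$. Then $r_\kappa=\rho$.

If $r_i<r_{i+1}$, there is $z_i\in D(z_0,r_i)$ with $v(z_i)=2^i$. On $D(z_i,r_{i+1}-r_i)$ we have $v\le2^{i+1}$. Let $\theta$ be the fraction of this disc on which $v>2^{i-1}$. The mean value inequality gives

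$$2^i\le\theta\,2^{i+1}+(1-\theta)\,2^{i-1},$$

so $\theta\ge1/3$. Hence $E_i=\{2^{i-1}<v\le2^{i+1}\}$ has area at least $\frac\pi3(r_{i+1}-r_i)^2$.

The sets $E_0,\dots,E_{\kappa-1}$ lie in $\{v>1/2\}=\{|h|>a/2\}$, and no point belongs to more than two of them. Finally, $\sum(r_{i+1}-r_i)^2\ge\rho^2/\kappa$ by the Cauchy–Schwarz inequality. □

For an interval $\mathbf Y$ put $h=f-f(c)$ and $a=\max_{\mathbf Y}|h|$. Let $\mathcal G$ be the event that every dyadic $\mathbf Y$ with $a>\epsilon/5$ has a node at which $|h|>a/2$.

**Lemma 2.** *Let $f\in\mathcal H(M)$. Then $\mathcal G$ has probability at least $1-\eta$. On $\mathcal G$, we have $f(\mathbf Y)\subset\mathbf F(\mathbf Y)$ for every dyadic $\mathbf Y$, for all admissible answers.*

*Proof.* Suppose $a>\epsilon/5$, and choose $z_0\in\mathbf Y$ with $|h(z_0)|=a$. We have $4|h|/a\le40M/\epsilon$, so Lemma 1 applies to $D(z_0,r)\subset D(c,2r)$. Each node therefore has $|h|>a/2$ with probability at least $1/(24\kappa)$. All $m_j$ nodes fail with probability at most $\eta\,4^{-j-1}$. Summing over the $2^j$ intervals of each level proves the first claim.

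Let $\nu=u(1+|f(c)|)$. By (2), $|\hat f(c)-f(c)|\le\nu\le e(c)$ and

$$\bigl|\,|\hat f(z)-\hat f(c)|-|h(z)|\,\bigr|\le2\nu+u|h(z)|. \tag{5}$$

It suffices to show that $a+\nu\le\Delta$. This is clear if $a\le\epsilon/5$. Otherwise, on $\mathcal G$, (5) gives $3S\ge\frac32(1-u)a-6\nu\ge a-6\nu$, and the claim follows. □

**A condition that every bisected interval satisfies.**

**Lemma 3.** *If $f\in\mathcal A(M)$, then $|f|\le7$ within distance $\delta_0=1/(2n^2)$ of $\mathbf X$. In particular, $\delta_\beta\ge\delta_0$.*

*Proof.* Let $P$ be the Taylor polynomial of degree $n$ at 0. Cauchy's estimates give $|f-P|\le M2^{-n}\le1$ on $D(0,2)$, so $|P|\le2$ on $\mathbf X$.

A point within $\delta_0$ of $\mathbf X$ lies in the ellipse $|z-1|+|z+1|\le2\cosh s$, where $\cosh s=1+\delta_0$. Here $s\le\sqrt{2\delta_0}=1/n$. Bernstein's inequality gives $|P|\le2\exp(ns)<6$ in this ellipse. □

Put $J=\log_2(512n^2/\epsilon)$, so that $J\le C\Lambda$.

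**Lemma 4.** *Let $f\in\mathcal A(M)$.*

*(i) Every bisected interval has $\omega(\mathbf Y)>\epsilon/16$ and $r>2^{-J}$. Hence Algorithm 1 terminates.*

*(ii) On $\mathcal G$, the output satisfies*

$$f^*\le f(x^+)\le\tilde f\le f^*+\epsilon,\qquad \mathcal X^*\subset\bigcup_{\mathbf Y\in L}\mathbf Y\subset\{f\le f^*+2\epsilon\},$$

*and every bisected interval satisfies*

$$f(c)-f^*+\epsilon<50\,\omega(\mathbf Y). \tag{6}$$

*Proof.* (i) We have $\nu\le2u$, $e(c)\le4.01u$ and $u\le\epsilon/400$. So (4) and (5) give

$$\Delta\le3.01\,\omega(\mathbf Y)+0.31\,\epsilon. \tag{7}$$

A bisected interval has $\Delta>\epsilon/2$, whence $\omega(\mathbf Y)>\epsilon/16$. If $2r\le\delta_0$, then Lemma 3 and the Schwarz lemma give $\omega(\mathbf Y)\le16r/\delta_0$. Whether or not $2r\le\delta_0$, we conclude that $r>\epsilon\delta_0/256=2^{-J}$.

(ii) At all times $f^*\le f(x^+)\le\tilde f$. So, by Lemma 2, no interval containing a global minimizer is removed. Let $\mathbf Z\in L$ contain one, and let $\mathbf Y$ be chosen in step 4. There are two cases.

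- If $w(\mathbf F(\mathbf Z))>\epsilon$, then $\operatorname{lb}\mathbf F(\mathbf Y)\le\operatorname{lb}\mathbf F(\mathbf Z)\le f^*$.
- If $w(\mathbf F(\mathbf Z))\le\epsilon$, then $\tilde f\le f^*+\epsilon/2+4.01u\le f^*+\epsilon$. By step 2, $\operatorname{lb}\mathbf F(\mathbf Y)\le\tilde f$.

In both cases $\hat f(c)-\Delta\le f^*+\epsilon$. By (7) and (i),

$$f(c)-f^*+\epsilon\le3.01\,\omega(\mathbf Y)+2.32\,\epsilon<50\,\omega(\mathbf Y).$$

At termination $w(\mathbf F(\mathbf Z))\le\epsilon$, so $\tilde f\le f^*+\epsilon$ as in the second case. Each listed enclosure has width at most $\epsilon$ and lower bound at most $\tilde f$. This gives the remaining claim. □

Unlike [14], we have not assumed that the best upper bound equals $f^*$.

**The number of intervals.**

**Theorem 1.** *Let $f\in\mathcal A(M)$ and $\beta\ge b$. On the event $\mathcal G$, Algorithm 1 generates at most $C\beta\Lambda\,N_\beta(f)$ intervals. Each of them costs at most $C\Lambda(\Lambda+\ln(1/\eta))$ queries of order 0.*

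*Proof.* The cost of an interval follows from $\kappa\le C\Lambda$ and $j\le J+1$. The generated intervals form a binary tree whose leaves partition $\mathbf X$, so it suffices to count the leaves. Write $\delta=\delta_\beta$.

*An auxiliary partition.* Bisect $\mathbf X$ until every piece $\mathbf I$, with midpoint $c_{\mathbf I}$ and radius $\rho$, satisfies $16\rho\le\delta(c_{\mathbf I})$. The parent of a piece violates this condition. Since $\delta$ is 1-Lipschitz, $\delta<34\rho$ on $\mathbf I$, and so $\int_{\mathbf I}dx/\delta\ge1/17$. There are thus at most $17N_\beta(f)$ pieces.

Each leaf contains a piece or is strictly contained in one. It remains to show that a piece strictly contains at most $C\beta J$ leaves.

*One piece.* Map $\mathbf I$ affinely onto $[-1,1]$; this only enlarges radii. The function $g=f-f^*+\epsilon$ now satisfies $|g|\le2\cdot16^\beta$ on $D(0,16)$ and $g(0)\ge\epsilon$. Put $\ell=\ln(2\cdot16^\beta/\epsilon)$, so that $\ell\le C\beta$.

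Let $a_1,\dots,a_q$ be the zeros of $g$ in $D(0,8)$. Jensen's formula gives $q\le\ell/\ln2$. Landau's lemma [17, §3.9, Lemma α] states that, under these hypotheses,

$$\Bigl|\frac{g'(z)}{g(z)}-\sum_i\frac1{z-a_i}\Bigr|\le C\ell\qquad(|z|\le4). \tag{8}$$

Define

$$\sigma(x)=\sum_i\frac1{\max(|x-a_i|,\,2^{-J})}.$$

Let $\mathbf Y\subset\mathbf I$ be a bisected interval and let $x\in\mathbf Y$. We claim that

$$1/r\le C(\sigma(x)+\ell). \tag{9}$$

Suppose instead that $r(\sigma(x)+\ell)$ is less than a sufficiently small absolute constant. Since $r>2^{-J}$, every $|x-a_i|$ is then at least $6r$. So $|z-a_i|\ge|x-a_i|/2$ for $z\in D(c,2r)$. By (8), on this disc,

$$|\log(g(z)/g(c))|\le2r\,(2\sigma(x)+C\ell)\le1/100 .$$

Thus $\omega(\mathbf Y)\le g(c)/50$, contrary to (6). This proves (9).

The width of a leaf equals the radius of its parent. By (9), the number of leaves strictly inside $\mathbf I$ is therefore at most

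$$C\int_{-1}^1(\sigma(x)+\ell)\,dx\le C(qJ+\ell)\le C\beta J.\qquad\square$$

**Theorem 2.** *Let $f\in\mathcal A(M)$ be nonconstant, with global minimizers $x_1,\dots,x_q$. Let $p_i$ be the order of the zero of $f-f^*$ at $x_i$. There are $r_f>0$ and $C_f$, depending only on $f$, such that the following hold on $\mathcal G$ for every $\epsilon$.*

*(i) At most $C(p_1+\dots+p_q)$ intervals of any one radius $r\le r_f$ are bisected.*

*(ii) At most $Cq\ln(1/\epsilon)+C_f$ intervals are bisected in all.*

*Proof.* Put $G=f-f^*$. Choose $t>0$ so small that, on each $D(x_i,2t)$, we have $|G'/G|\le2p_i/|z-x_i|$ and $|G|\le C_f|z-x_i|^{p_i}$. At points of $\mathbf X$ at distance at least $t$ from $\mathcal X^*$, the function $G$ is bounded away from zero. So there is $r_f\le t/2$ such that (6) fails whenever $c$ is such a point and $r\le r_f$.

Now let $r\le r_f$ and $1000p_ir\le|c-x_i|<t$. Then $|G'/G|\le1/(499r)$ on $D(c,2r)$. Hence $\omega(\mathbf Y)\le G(c)/50$, and (6) fails again. A bisected interval thus has $|c-x_i|<1000p_ir$ for some $i$. This proves (i).

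For such an interval,

$$\epsilon/16<\omega(\mathbf Y)\le2C_f(1002p_ir)^{p_i}.$$

This is possible on at most $p_i^{-1}\log_2(1/\epsilon)+C_f'$ levels, each of which contributes at most $1001p_i$ intervals near $x_i$. This proves (ii). □

In particular, the leading term in (ii) does not depend on the degeneracy.

## 4. Lower bounds for all algorithms

In this section $4f\in\mathcal A(M)$. We fix a correct algorithm, and run it on $f$ with exact answers. Let $Q$ be its expected number of queries in this run. The algorithm may have been designed for this particular $f$.

**A general condition for a region to be visited.**

Let the queries have order $k$. Call a set $U\subset\mathbb C$, symmetric about the real axis, a *hiding place* if there is a function $\psi$, holomorphic near $\Omega$, such that

$$\max_{\mathbf X}|\psi|\ge1,\qquad \max_\Omega|\psi|\le M,\qquad |\psi^{(i)}|\le\tfrac u2\,T_i\ \text{ on }\Omega\setminus U\quad(0\le i\le k). \tag{10}$$

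For an algorithm that queries only real points, the last condition is required only at real points.

**Lemma 5.** *If there are $P$ disjoint hiding places, then $Q\ge\frac23P-1$.*

*Proof.* Let $U$ be a hiding place. Multiplying $\psi$ by a constant of modulus at most 1, we arrange that $|\psi|\le1$ on $\mathbf X$ and $\psi(x_1)=-1$ for some $x_1\in\mathbf X$. Now replace $\psi(z)$ by $\frac12\bigl(\psi(z)+\overline{\psi(\bar z)}\bigr)$. This preserves these properties and (10), and makes $\psi$ real on the real axis.

The function $f_1=f+\frac34\psi$ belongs to $\mathcal A(M)$, and its minimum is at most $-1/2$. On $\mathbf X\setminus U$ we have $f_1\ge-\frac14-\frac58u>-\frac12+\epsilon$. So every acceptable output for $f_1$ lies in $U$.

Outside $U$, the $i$-th derivatives of $f$ and $f_1$ differ by at most $\frac u2T_i$. The quantity $T_i$ formed with $f_1$ is therefore at least half of that formed with $f$. Hence the exact answers for $f$ are admissible answers for $f_1$ outside $U$.

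Run the algorithm on $f_1$ with these answers outside $U$, and with the same random choices as on $f$. The two runs agree until a point of $U$ is queried or returned. In the run on $f_1$ this happens with probability at least $2/3$. So it happens with probability at least $2/3$ in the run on $f$. Sum over the $P$ hiding places, counting the output as one further point. □

The next lemma shows that the growth of $f$ near a point supplies a hiding place there.

**Lemma 6.** *Let $\beta=b+k\log_2(1+2kn^2)$. If $x_0\in\mathbf X$ and $\delta=\delta_\beta(x_0)\le1/2$, then $D(x_0,5\delta)$ is a hiding place.*

*Proof.* Put $B=16^\beta$. The maximum of $|f|$ on $D(x_0,\delta)$ equals $B$. Let $T$ be the mean of $\ln^+|f|$ over the circle $|z-x_0|=2\delta$. Since $\ln^+|f|$ is nonnegative and subharmonic, the Poisson formula gives $\ln B\le3T$.

For $|y|=1$, let $a_1,a_2,\dots$ be the zeros of $f-y$ in $|z-x_0|<2\delta$, with multiplicity. Jensen's formula reads

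$$\sum_i\ln\frac{2\delta}{|a_i-x_0|}=\frac1{2\pi}\int_0^{2\pi}\ln|f(x_0+2\delta e^{i\theta})-y|\,d\theta-\ln|f(x_0)-y| .$$

The mean of $\ln|v-y|$ over $|y|=1$ is $\ln^+|v|$, and $|f(x_0)|\le1/4$. So the mean over $y$ of the left side is $T$; this is Cartan's identity. Fix $y$ for which the left side is at least $T$. Then

$$\prod_i\frac{|a_i-x_0|}{2\delta}\le B^{-1/3}.$$

Define

$$R(z)=\frac1{f(x_0)-y}\prod_i\frac{x_0-a_i}{z-a_i},\qquad \psi=(f-y)R .$$

The poles cancel, so $\psi$ is holomorphic near $\Omega$. Also $\psi(x_0)=1$.

If $|z-x_0|\ge4\delta$, then $|z-a_i|\ge2\delta$ for all $i$, and hence

$$|R(z)|\le\tfrac43B^{-1/3}\le2^{-\beta-1}.$$

For $|z-x_0|\ge5\delta$, Cauchy's estimates give $|R^{(j)}(z)|\le j!\,\delta^{-j}2^{-\beta-1}$. By Leibniz's rule and Lemma 3, for $i\le k$,

$$|\psi^{(i)}(z)|\le(1+k/\delta)^k\,2^{-\beta-1}\,T_i(z)\le\tfrac u2\,T_i(z).$$

In particular $|\psi|\le\frac u2(1+M/4)\le M$ on the boundary of $\Omega$. By the maximum principle the same bound holds on $\Omega$. □

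**Main theorem and its corollary.**

**Theorem 3.** *Let $4f\in\mathcal A(M)$ and $\beta=b+k\log_2(1+2kn^2)$. Every correct algorithm with queries of order $k$ satisfies, on $f$,*

$$Q\ge\frac{N_\beta(f)-4}{60\log_2(2n^2)}-1 .$$

*Proof.* Let $X_j=\{x\in\mathbf X:2^{-j-1}<\delta_\beta(x)\le2^{-j}\}$. By Lemma 3 this set is empty for $j>\log_2(2n^2)$. The set $X_0$ contributes at most 4 to (3).

For $j\ge1$, take a maximal subset of $X_j$ whose points are more than $10\cdot2^{-j}$ apart, and let $P_j$ be its size. By Lemma 6 there are $P_j$ disjoint hiding places. By maximality, $X_j$ has measure at most $20\cdot2^{-j}P_j$, so it contributes at most $40P_j$ to (3). Thus

$$N_\beta(f)\le4+40\log_2(2n^2)\,\max_jP_j ,$$

and Lemma 5 completes the proof. □

**Corollary 1 (instance optimality).** *Run Algorithm 1 with $\eta=2^{-J}$. It is correct. Let $4f\in\mathcal A(M)$, and let $Q$ be the expected cost on $f$ of any correct algorithm with queries of order $k$. Then, with $\beta$ as in Theorem 3, the expected cost of Algorithm 1 on $f$ is at most*

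$$C\beta\Lambda^3N_\beta(f)\le C\beta\Lambda^4\,(Q+1).$$

*Proof.* Correctness follows from Lemmas 2 and 4. On $\mathcal G$, Theorem 1 gives the first bound. Off $\mathcal G$, which has probability at most $2^{-J}$, at most $2^{J+2}$ intervals are generated, by Lemma 4(i). This adds at most $C\Lambda^2$ to the expected cost. The second inequality is Theorem 3. □

Since $\Lambda\le b+\log_2\log_2M$, the factor $\beta\Lambda^4$ is polynomial in $b$, $k$ and $\log\log M$.

**What cannot be dispensed with.**

**Theorem 4.** *Let $4f\in\mathcal A(M)$, and consider a correct algorithm with queries of order 0.*

*(a) If it is deterministic, then $Q>\frac18\log_2M-\frac12$.*

*(b) If it queries only real points, then $Q\ge\dfrac{\ln M}{12(b+1)}-1$.*

*(c) In every case, $Q\ge\dfrac1{6\pi}\ln\dfrac{\ln(M/4)}{b+2}-1$.*

*Proof.* (a) Let $z_1,\dots,z_Q$ be the queries and $x$ the output. Put

$$W(z)=(z-x)\prod_i(z-z_i)(z-\bar z_i).$$

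This is a real monic polynomial of degree $d=2Q+1$. Its maximum modulus is at least $2^{1-d}$ on $\mathbf X$, by Chebyshev's theorem, and at most $8^d$ on $\Omega$.

Suppose $16^d\le M$. For a suitable sign, $f_1=f\pm\frac34W/\max_{\mathbf X}|W|$ lies in $\mathcal A(M)$ and has minimum at most $-1/2$. The algorithm returns $x$ on $f_1$ also, although $f_1(x)=f(x)\ge-1/4$. This contradicts correctness, so $16^d>M$.

(b) Put $\lambda=\ln M/(4(b+1))$. For $x_0\in\mathbf X$ let

$$\psi(z)=\left(\frac{\sin\lambda(z-x_0)}{\lambda(z-x_0)}\right)^{b+1},$$

where we take $b$ to be an integer number of bits. Then $\psi(x_0)=1$. Since $|\sin v/v|\le\exp|\operatorname{Im}v|$, we have $|\psi|\le M$ on $\Omega$. At real points with $|z-x_0|\ge2/\lambda$ we have $|\psi|\le u/2$. This gives at least $\lambda/2$ disjoint hiding places, and Lemma 5 applies.

(c) Put $A=b+2$ and $\varphi(\zeta)=\exp(A(\cos\zeta-1))$. For $\pi-1\le s\le\pi+1$, let $\Gamma_s$ be the positively oriented boundary of the strip $|\operatorname{Re}\zeta|<s$, and let

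$$I_s(z)=\frac1{2\pi i}\int_{\Gamma_s}\frac{\varphi(\zeta)}{\zeta-z}\,d\zeta .$$

On all these contours, $|\varphi|\le\exp(-A-\frac A2\cosh\operatorname{Im}\zeta)$. Hence $|I_s(z)|\le\exp(-A)$ whenever $z$ is at distance at least 1 from $\Gamma_s$.

Define $E=\varphi-I_s$ inside the strip and $E=-I_s$ outside it. By Cauchy's theorem $E$ does not depend on $s$, so it is entire. Taking $s=\pi-1$ and $s=\pi+1$ gives, respectively,

$$|E|\le\exp(-A)\quad(|\operatorname{Re}z|\ge\pi),\qquad |E-\varphi|\le\exp(-A)\quad(|\operatorname{Re}z|\le\pi).$$

Let $\lambda=\frac14\ln(\ln(M/4)/A)$. We may assume $\lambda>0$, since otherwise there is nothing to prove. For $x_0\in\mathbf X$ put $\psi(z)=2E(\lambda(z-x_0))$. Then $|\psi(x_0)|\ge1$, and on $\Omega$

$$|\psi|\le2+2\exp(A\exp(4\lambda))=2+M/2\le M .$$

Outside the strip $|\operatorname{Re}z-x_0|<\pi/\lambda$ we have $|\psi|\le u/2$. At least $\lambda/\pi$ such strips are disjoint, and Lemma 5 applies. □

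**Remarks.**

*Remark 1.* If $f$ is a polynomial, the function $\psi$ in Lemma 6 is a polynomial of no greater degree, and its derivative bounds hold on all of $\mathbb C\setminus U$. So Theorem 3 also holds for algorithms that need be correct only on polynomials in $\mathcal A(M)$ of degree at most $\deg f$, even if they may query anywhere in $\mathbb C$.

*Remark 2.* Some margin, such as the factor 4, is needed. For $f(x)=\sin tx$ with $t$ large, $N_b(f)$ is large. Yet a single query returning $-1$ certifies near-optimality within $\mathcal A(M)$.

*Remark 3.* The lower bounds concern algorithms that know $f$ only through queries and the a priori bounds. They do not cover algorithms that inspect a formula for $f$. The errors in (2) also matter: with exact values guaranteed, an algorithm designed for $f$ could recognize it from one random query.

## 5. Fixed nodes, and examples

Validated computation asks for enclosures that never fail. For objectives given by short programs, one list of nodes serves for all of them. The idea resembles the fixed test sets of Heintz and Schnorr [11]. A *program of length $s$* computes a polynomial from $z$ and arbitrary real constants by $s$ operations $+,-,\times$.

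**Theorem 5.** *Let $m=\lceil C\kappa s(s+\ln\kappa)\rceil$, with $C$ sufficiently large. Use the same $m$ random points $\zeta_i$ in (4) for every interval. With probability at least $1-2^{-s}$, the event $\mathcal G$ holds simultaneously for all $f\in\mathcal H(M)$ computed by programs of length $s$. For such a list of points, $\mathbf F$ is an inclusion function on the dyadic intervals for each of these $f$. If also $f\in\mathcal A(M)$, then Lemma 4 and the interval counts of Theorems 1 and 2 hold with certainty.*

*Proof.* Consider the family of all subsets of the unit disc of the form

$$\{\zeta:\ |f(c+2r\zeta)-f(c)|^2>t\},$$

where $f$ has a program of length $s$ and $c,r,t$ are real. Apart from the values of its at most $2s$ constants, there are at most $(3(3s+1)^2)^s$ programs. Fix one of them, and fix $\zeta$. The defining inequality is then polynomial, of degree at most $D=2^{s+1}$, in $v=2s+3$ real parameters.

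By Warren's bound in the form given in [8], $2m\ge v$ such polynomials have at most $(8\exp(1)D\cdot2m/v)^v$ sign vectors. So the family cuts out at most $\Pi=2^{C(s^2+s\ln m)}$ subsets of any $2m$ points.

The net theorem [2] states that, for $m\ge8/\theta$, a random sample of size $m$ misses some member of measure greater than $\theta$ with probability at most $2\Pi\,2^{-\theta m/2}$. For $\theta=1/(25\kappa)$ and our choice of $m$, this is at most $2^{-s}$. By the proof of Lemma 2, each set that $\mathcal G$ requires the nodes to meet belongs to the family and has measure at least $1/(24\kappa)$. □

If the constants lie in $[-4,4]$, we may take $M=4^{2^s}$. The number of nodes is then polynomial in $s$ and $\log\log(1/\epsilon)$, although the degree may be $2^s$.

*Example 1.* Suppose that $f\in\mathcal A(M)$ actually satisfies $|f|\le16^b$ on $D(0,2)$, but that $M$ is a gross overestimate. Then $N_b(f)=2$. The cost of Algorithm 1 is polynomial in $b$ and $\log\log M$, whatever the minimizers look like.

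*Example 2.* Let $f(x)=x^d/4$, with $d\ge2$ even and $M=4^d$. Then $\delta_b(x)\ge\min(1,\,1-|x|+1/d)$, so $N_b(f)\le C\ln d$. The cost of Algorithm 1 is polynomial in $b$ and $\ln d$. By Theorem 4(a), a deterministic algorithm that is correct on $\mathcal A(M)$ needs at least $d/4-1/2$ function values.

*Example 3.* Let $f(x)=\frac14\exp(-t)\sin(t^2x)$, with $t\ge b$ and $M=\exp(4t^2)$. On the real axis, 0 is an admissible value of $\hat f$ everywhere. However, $\delta_b$ is of order $1/t$. By Theorem 3, every correct algorithm needs at least $t/(C\ln t)-C$ function values on $f$. For the zero function and the same $M$, the cost is polynomial in $b$ and $\ln t$.

## 6. Conclusions and future work

For analytic objectives of one variable, the severe cluster is caused by the method of bounding. It is removed by making the overestimation proportional to the local variation of $f$, and no increase of order is needed. The work that remains is measured by the integral (3). In the query model, and on objectives within the stated margin, no use of derivatives or acceleration devices reduces that work by more than the factor in Corollary 1.

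Several questions are not settled here.

1. The factor $\beta\Lambda^4$ and the absolute constants have not been optimized, and we report no numerical experiments.
2. Theorem 5 does not exhibit a good list of nodes. An explicit list would be valuable for validated computation.
3. Lemma 6 divides $f-y$ by finitely many linear factors, a step with no counterpart in several variables. We do not know the optimal cost of an individual objective in that case.
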